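# Predicting with Incomplete Proxies: Optimal Transfer Learning for Every Proxy Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large proxy dataset can compensate for a small gold dataset when the two regression vectors differ in only $s$ of $d$ coordinates. The guarantee of Bastani (2021), like its later refinements, needs the proxy data to be informative in every direction. We remove this requirement. We first show that one missing direction can make the error of LASSO de-biasing unbounded. We then propose a screened joint estimator and prove $\ell_1$ and $\ell_2$ tail inequalities that allow any proxy design and coefficients of any size. With $n$ subgaussian gold observations of noise level $\sigma$, its squared error is of order $\sigma^2(d_{\rm eff}+s\log(ed/s))/n$, where $d_{\rm eff}$ counts the directions that the proxy covers poorly. This rate is minimax up to constants for each individual proxy design, whenever it is below the noise level. The proof rests on a row-sampling inequality with no logarithmic loss.

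## 1. Introduction

Organizations that have few labels for the outcome they care about often have many labels for a related one. These proxy records were usually collected for another purpose. However numerous they are, they may say little about some combinations of features. Two examples illustrate the difficulty.

**Example 1 (Recommendations).** A platform uses click logs to help predict purchases. If past prices were set by a formula in the other product attributes, the logs cannot separate the effect of price from the effects of those attributes.

**Example 2 (Risk Scores).** A hospital borrows data from a partner. The partner never records certain diagnoses, or has slightly fewer patients than there are features.

Bastani (2021) models the difference between the gold and proxy parameters as an $s$-sparse vector. Her two-step estimator fits least squares to the proxy data and corrects the fit by a LASSO on the gold data. Her main theorem (Theorem 5) bounds the $\ell_1$ error, up to logarithms, by
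$$\Big(\frac{\sigma}{\sqrt n}+\frac{d\,\sigma_{proxy}}{\sqrt{n_{proxy}}}\Big)\Big(\frac{s}{\phi_0^2}+\frac1{\psi^2}\Big).$$
Here $\phi_0$ is a compatibility constant and $\psi$ is the smallest eigenvalue of the proxy sample covariance. In both examples $\psi=0$.

What is a proxy worth when $\psi$ is tiny or zero? One would hope to spend about one gold observation on each poorly covered direction, and otherwise retain the benefit of transfer. We prove that this is possible and that nothing better is.

The obstacle is that a poorly covered direction can be almost sparse. An $\ell_1$ penalty then trades the true bias for a dense vector of smaller norm. Our approach is to guess a random set of features that carries no bias and to fit the poorly covered directions on that set. We show that the guess controls these directions on all features outside a short, computable list. The coefficients on the list are learned from gold data.

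### 1.1. Related Work

For well-conditioned designs, it is known that the factor $s$ in the proxy term is unnecessary. Following Xu and Bastani (2021), Huang et al. (2023) obtain an additive rate in a multitask model, with lower bounds that match up to logarithms. In our notation it reads $s\sigma/\sqrt n+d\sigma_{proxy}/\sqrt{n_{proxy}}$. This is the closest benchmark. It assumes a lower bound on all covariance eigenvalues, and their extension to tasks with fewer than $d$ observations assumes that the parameters themselves are sparse. Li et al. (2022), Tian and Feng (2023) and He et al. (2024) also assume a sparse target. Zhang et al. (2022) and Yang et al. (2025) give design-dependent results for shifts that are not sparse.

Sums of dense and sparse signals appear in Baron et al. (2009), Hegde and Baraniuk (2012) and Chernozhukov et al. (2017), under randomness, incoherence or restricted eigenvalue conditions. Kelner et al. (2023, 2024) repair the LASSO in sparse regression when the covariance has a few small eigenvalues. In their bounds, the number of such eigenvalues is multiplied by a power of the sparsity. In our optimal rate the two costs add.

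Several of our ingredients are borrowed. Guessing an uncorrupted subset is the idea of Fischler and Bolles (1981), and Berman and Karpinski (2002) use it to trade time for accuracy. Alternating pruning and refitting follows Needell and Tropp (2009). Lemma 4 is the greedy bound of Barron et al. (2008). Lemma 1 is a spectral relative of the sampling lemma of Karger et al. (1995). Its leave-one-out step is inspired by Cohen et al. (2015), whose reweighting theorem yields a version with an extra logarithm.

### 1.2. Contributions

1. *Baselines:* Bastani's two-step and combined estimators can fail, under every tuning, when the proxy misses one direction (Theorem 2).
2. *Estimator:* We prove a fixed-design tail inequality without her positive-definiteness and boundedness assumptions (Theorem 4). A joint eigenvalue condition replaces her compatibility condition.
3. *Optimality:* For subgaussian gold features, we determine the minimax $\ell_2$ rate for every proxy design, including its logarithms and its dependence on the confidence level (Theorem 3 and Corollary 1).

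## 2. Problem Formulation

*Preliminaries:* For $I\subseteq[d]$, the vector $u_I$ agrees with $u$ on $I$ and vanishes elsewhere, and $\mathbb R^I$ is the space of vectors supported on $I$. On $\mathbb R^n$ we write $\langle y,z\rangle_n=y^\top z/n$ and $\|y\|_n^2=\langle y,y\rangle_n$. The positive constants $c,C$ are absolute, and $c_K,C_K$ depend only on $K$.

*Data:* Gold quantities carry no subscript. We observe
$$Y=X\beta^*+\varepsilon\in\mathbb R^n,\qquad Y_{proxy}=X_{proxy}\beta^*_{proxy}+\varepsilon_{proxy}\in\mathbb R^{n_{proxy}}.$$
The bias $\delta^*=\beta^*-\beta^*_{proxy}$ has support $S$ with $|S|\le s$, where $1\le s\le d$. The parameters are otherwise unrestricted. Each noise vector has independent subgaussian entries, with parameters $\sigma>0$ and $\sigma_{proxy}>0$ respectively. The two vectors may depend on each other. When $X$ is fixed, we require its columns to satisfy $\|X_j\|_n^2\le2$.

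*Proxy coverage:* Let $A=X_{proxy}^\top X_{proxy}/\sigma_{proxy}^2$ have eigenvalues $0\le\alpha_1\le\dots\le\alpha_d$ and orthonormal eigenvectors $\zeta_1,\dots,\zeta_d$. Put $\alpha_{d+1}=\infty$ and
$$\rho_m=\sum_{m<i\le d}\frac1{\alpha_i},\qquad m^*=\#\Big\{i:\alpha_i<\frac n{\sigma^2}\Big\},\qquad d_{\rm eff}=\sum_{i=1}^d\min\Big\{1,\frac{n}{\sigma^2\alpha_i}\Big\}.$$
Thus $d_{\rm eff}=m^*+n\rho_{m^*}/\sigma^2$. A direction counts fully when the proxy measures it less precisely than the gold sample would, and fractionally otherwise.

### 2.1. Assumptions

We assume nothing about $X_{proxy}$ on its own. For a fixed gold design we use the following condition, relative to a subspace $V$.

**Assumption 1 (Joint Eigenvalue, with parameters $V,k,\phi$).** We have $\|Xu\|_n\ge\phi\|u\|_2$ for all $u=v+h$ with $v\in V$ and $\|h\|_0\le k$.

For $V=\{0\}$ this is the usual sparse eigenvalue condition. It concerns all small supports, whereas compatibility concerns only $S$. Some joint condition is unavoidable: if $X_{proxy}v=0$, $\|h\|_0\le2s$ and $X(v+h)=0$, then two gold parameters differing by $v+h$ can generate identical data.

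For a random gold design we use a standard condition instead, which does not involve the proxy design.

**Assumption 2 (Subgaussian Features).** The rows of $X$ are i.i.d. copies of a vector $x$ with $\mathbb Ee^{x^\top u}\le e^{K\|u\|_2^2/2}$ for all $u$. The matrix $\Sigma=\mathbb Exx^\top$ has unit diagonal and $\Sigma\succeq I/K$. The design is independent of the pair of noise vectors.

This implies $K\ge1$ and $\Sigma\preceq KI$.

## 3. Baseline Estimators

We first establish what existing estimators achieve and what any estimator could achieve. Proofs are in Appendix A.

### 3.1. Two-Step Estimator

Let $\hat b$ be the proxy least squares fit. The two-step estimator minimizes $\|Y-X\beta\|_n^2+\lambda\|\beta-\hat b\|_1$. Standard LASSO arguments (see van de Geer 2016, Chapter 2) already give it the additive rate under Bastani's design assumptions. We record this as a benchmark and claim no novelty for it.

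**Theorem 1 (Two-Step Estimator).** *Suppose $X_{proxy}^\top X_{proxy}/n_{proxy}\succeq\psi I\succ0$, and $\|u_S\|_1\le\sqrt s\|Xu\|_n/\phi_0$ whenever $\|u_{S^c}\|_1\le3\|u_S\|_1$. For $t>0$, take $\lambda=16\sigma\sqrt{(t+\log 2d)/n}$. With probability at least $1-2e^{-t}$,*
$$\|\hat\beta-\beta^*\|_1\le\frac{9\lambda s}{4\phi_0^2}+8\sigma_{proxy}\sqrt{\frac{d(2d+3t)}{\psi\,n_{proxy}}}.$$

### 3.2. Singular Proxy Designs

When $\psi=0$, one could take $\hat b$ to be a minimum-norm, ridge or LASSO fit. One could also use the combined estimator suggested by Bastani, here with an additional weight $\omega$:
$$\min_{\beta,b}\ \|Y-X\beta\|_2^2+\omega\|Y_{proxy}-X_{proxy}b\|_2^2+\lambda\|\beta-b\|_1.$$
None of these repairs works in general.

**Theorem 2 (One Missing Direction).** *Let $d\ge40$, $n\le d/20$, $n_{proxy}\ge d$ and $s=2$, and let $X$ have i.i.d. $\mathcal N(0,1)$ entries. There is a standardized proxy design, whose sample covariance has one zero eigenvalue and all others at least $1$, with the following property. For each of the estimators above and each $B>0$, there is an instance with $\|\beta^*\|_1\le3B$ and $\varepsilon_{proxy}=0$ on which, with probability at least $1-2e^{-d/7}$,*
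$$\|\hat\beta-\beta^*\|_2>\frac{B}{20\sqrt d}\qquad\text{for all }\lambda,\omega>0.$$

The worst-case error is therefore infinite. Even for bounded parameters, the error does not vanish with the noise.

### 3.3. A Lower Bound for All Estimators

**Theorem 3 (Minimax Lower Bound).** *Suppose Assumption 2 holds and the noise vectors are independent $\mathcal N(0,\sigma^2I)$ and $\mathcal N(0,\sigma_{proxy}^2I)$. For every $X_{proxy}$, every $t\ge4$ and every estimator, there are admissible parameters under which*
$$\Pr\Big[\|\hat\beta-\beta^*\|_2^2\ge c_K\Big(\frac{\sigma^2}{n}\big(d_{\rm eff}+s\log\tfrac{ed}s+t\big)+\rho_n\Big)\Big]>e^{-t}.$$
*If $\rho_n=\infty$, the statement holds with any finite threshold.*

## 4. Screened Joint Estimator

### 4.1. Definition

Fix a cutoff $m$ with $\alpha_{m+1}>0$, a sampling rate $p\in[1/(2s),1/2]$, a constant $\phi\in(0,1]$ and a confidence parameter $t\ge1$. Set
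$$L=\Big\lceil\frac{5184\,s}{\phi^2}\Big\rceil,\qquad N=\Big\lceil\frac{16(t+\log(d+1))}{p(1-p)^s}\Big\rceil.$$
Let $V=\operatorname{span}(\zeta_1,\dots,\zeta_m)$, and let $a_1,\dots,a_d\in\mathbb R^m$ be the rows of the matrix $[\zeta_1\cdots\zeta_m]$.

**Step 1 (Proxy fit).** Fit the proxy data only in the well-covered directions:
$$Q=\sum_{i>m}\frac{\zeta_i\zeta_i^\top}{\alpha_i},\qquad\hat\beta_{proxy}=\frac{QX_{proxy}^\top Y_{proxy}}{\sigma_{proxy}^2}.$$
Put $\tilde Y=Y-X\hat\beta_{proxy}$ and $\mathcal L(\theta)=\|\tilde Y-X\theta\|_n^2$.

**Step 2 (Screens).** Draw sets $J_1,\dots,J_N$, including each feature in each set independently with probability $p$. For each $i$, solve the semidefinite program
$$\min_{w\in[0,1]^d}\ \sum_j(1-w_j)\quad\text{subject to}\quad\sum_jw_ja_ja_j^\top\preceq\frac4p\sum_{j\in J_i}a_ja_j^\top.\tag{1}$$
Retain $i$ if the optimal value is at most $s+8m/p$, and set $T_i=\{j:w_j<1/2\}$. Every retained $i$ satisfies
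$$|T_i|\le2s+\frac{16m}p,\qquad\|v_{T_i^c}\|_2^2\le\frac8p\|v_{J_i}\|_2^2\quad\text{for all }v\in V.\tag{2}$$

**Step 3 (Gold fit).** Start from $\theta_0=0$ and run $R=\lceil\log_2(2+\|\tilde Y\|_2/\sigma)\rceil$ rounds. Given $\theta_r$, form one candidate for each retained $i$:

- (a) Choose $\hat v\in V$ minimizing $\|(\theta_r-\hat v)_{J_i}\|_2$. Let $I$ index the $s$ entries of $(\theta_r-\hat v)_{T_i^c}$ of largest magnitude.
- (b) Start from $W=V+\mathbb R^{T_i\cup I}$. Repeat $L$ times: minimize $\mathcal L$ over $W$, and add to $W$ the coordinate whose column has the largest absolute inner product with the residual. The candidate is a minimizer of $\mathcal L$ over the final $W$.

Let $\theta_{r+1}$ be the candidate with the smallest loss, or $0$ if no index was retained. The estimator is $\hat\beta_{screen}=\hat\beta_{proxy}+\theta_R$.

As with the two-step estimator, the raw datasets need not be pooled. The owner of the proxy data shares only $\hat\beta_{proxy}$ and $V$.

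### 4.2. Main Result

Let $d_V=\#\{j:a_j\ne0\}$ be the number of features involved in the poorly covered directions. Define
$$D=\frac mp+\frac{s}{\phi^2}\log\frac{ed}s+t,\qquad\mathcal E=\frac C\phi\sqrt{\frac{\sigma^2D}{n}+\frac{t\operatorname{tr}(XQX^\top)}n}.$$

**Theorem 4 (Screened Joint Estimator).** *Let $X_{proxy}$ be arbitrary, and let the fixed design $X$ satisfy Assumption 1 with $k=L+4s+16m/p$. With probability at least $1-4e^{-t}$,*
$$\|\hat\beta_{screen}-\beta^*\|_2\le\mathcal E+\sqrt{5t\rho_m},$$
$$\|\hat\beta_{screen}-\beta^*\|_1\le\mathcal E\sqrt{\min\{d,\ d_V+L+2s\}}+\sqrt{5td\rho_m}.$$

The $m$ smallest proxy eigenvalues do not enter these bounds, since $\operatorname{tr}(XQX^\top)/n\le2d/\alpha_{m+1}$ and $\rho_m\le d/\alpha_{m+1}$. Their cost is the term $m/p$, which is added to the cost of the bias.

The computation consists of $N$ programs of the form (1) and $O(NRL)$ least squares fits. Because $(1-p)^{-s}\le e^{2ps}$, the parameter $p$ trades running time against accuracy.

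### 4.3. Comparison with Baselines

For subgaussian gold features no joint condition is needed. The following result is proved in Appendix B.

**Corollary 1 (Optimal Rate).** *Suppose Assumption 2 holds, and let $X_{proxy}$ be arbitrary. Take $\phi^2=1/(2K)$, and let $p$ be the point of $[1/(2s),1/2]$ nearest to $m/(s\log(ed/s))$. Put $D_m=m+s\log(ed/s)+t$. If $n\ge C_KD_m$, then with probability at least $1-4e^{-t}$,*
$$\|\hat\beta_{screen}-\beta^*\|_2^2\le C_K\Big(\frac{\sigma^2D_m}n+\rho_m+\frac t{\alpha_{m+1}}\Big),$$
$$\|\hat\beta_{screen}-\beta^*\|_1\le C_K\Big(\sigma\sqrt{\frac{(d_V+s)D_m}{n}}+\sqrt{td\rho_m}\Big).$$
*In particular, the choice $m=m^*$ gives*
$$\|\hat\beta_{screen}-\beta^*\|_2^2\le C_K\frac{\sigma^2}n\Big(d_{\rm eff}+s\log\frac{ed}s+t\Big).\tag{3}$$

The bound (3) matches Theorem 3. If its sample size condition fails, Theorem 3 shows that no estimator can guarantee squared error below $c_K\sigma^2$. Hence the minimax squared error, capped at $\sigma^2$, is determined up to constants for all proxy designs and all sample sizes. The same holds for out-of-sample prediction error, because $I/K\preceq\Sigma\preceq KI$.

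| Estimator | Proxy design | Error | Bound |
|---|---|---|---|
| Two-step (Bastani 2021) | $\psi\gtrsim1$ | $\ell_1$: $\frac{s\sigma}{\sqrt n}+\frac{sd\sigma_{proxy}}{\sqrt{n_{proxy}}}$, up to logarithms | Upper |
| Two-step (Theorem 1) | $\psi>0$ | $\ell_1$: $\frac{s\sigma}{\sqrt n}+\frac{d\sigma_{proxy}}{\sqrt{\psi n_{proxy}}}$, up to logarithms | Upper |
| Two-step or combined (Theorem 2) | One of rank $d-1$ | Unbounded | Lower |
| Any (Theorem 3) | Every design | $\ell_2$: $\sigma\sqrt{(d_{\rm eff}+s\log(ed/s))/n}$ | Lower |
| Screened (Corollary 1) | Every design | $\ell_2$: $\sigma\sqrt{(d_{\rm eff}+s\log(ed/s))/n}$ | Upper |

In the following cases we hold $t$ fixed.

*Complete proxies:* With $m=0$, the $\ell_1$ bound is at most of order $s\sigma\sqrt{\log(ed/s)/n}+d\sigma_{proxy}/\sqrt{\psi n_{proxy}}$. It thus contains the known additive rate.

*One missing direction:* On the design of Theorem 2, taking $m=1$ gives squared error $O(\sigma^2\log d/n+d\sigma_{proxy}^2/n_{proxy})$ for every $B$.

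*Fewer than $d$ proxy observations:* Suppose $X_{proxy}$ has i.i.d. $\mathcal N(0,1)$ entries and $n_{proxy}+m\ge d+2$. By Cauchy interlacing, $\rho_m$ is at most the trace of the inverse of a principal submatrix of $A$ of order $d-m$. The inverse Wishart mean then gives
$$\mathbb E\rho_m\le\frac{d\,\sigma_{proxy}^2}{n_{proxy}+m-d-1}.$$
So Corollary 1 applies to a dense $\beta^*$ even when both samples are smaller than $d$.

*Very precise gold data:* If $\sigma$ is small, $m^*$ may exceed $n$. Let $r(M)=\min_{m\le M}(\sigma^2m/n+\rho_m)$, and suppose $n\ge C_K(s\log(ed/s)+t)$. Apart from the common sparse term, Corollary 1 gives an upper bound of order $r(c_Kn)$. Theorem 3 gives a lower bound of order $r(n)$, since $r(n)\le\sigma^2d_{\rm eff}/n+\rho_n$. The two differ only through a constant factor in the cap on $m$.

### 4.4. Proof of Theorem 4

The main step shows that a uniform sample of vectors dominates all but a few of them, in every direction at once.

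**Lemma 1 (Sampling Inequality).** *Let $(a_j)_{j\in F}$ be a finite family in $\mathbb R^m$. Let $J$ contain each $j\in F$ independently with probability $p$. Let $\tau(J)$ be the smallest size of a set $T\subseteq F$ such that*
$$\sum_{j\in F\setminus T}a_ja_j^\top\preceq\frac4p\sum_{j\in J}a_ja_j^\top.\tag{4}$$
*Then $\mathbb E\,\tau(J)\le4m/p$.*

*Proof.* The case $m=0$ is trivial. Put $\kappa=4/p$. There are finitely many pairs $(J,T)$. We can therefore fix $\eta>0$ so small that any pair satisfying (4) with $\eta I$ added on the right also satisfies (4).

For $Z\succ0$ define
$$\Phi_J(Z)=-\log\det Z+\eta\operatorname{tr}Z+\kappa\sum_{j\in J}a_j^\top Za_j-\sum_{j\in F}\min\{1/\kappa,\ a_j^\top Za_j\}.$$
This function is strictly convex, and it tends to infinity as an eigenvalue of $Z$ tends to $0$ or $\infty$. Let $Z_J$ be its minimizer, and write $q_j(J)=a_j^\top Z_Ja_j$. The optimality condition is
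$$Z_J^{-1}=\eta I+\kappa\sum_{j\in J}a_ja_j^\top-\sum_{j\in F}w_ja_ja_j^\top.\tag{5}$$
Here $w_j\in[0,1]$, with $w_j=1$ if $q_j(J)<1/\kappa$ and $w_j=0$ if $q_j(J)>1/\kappa$.

The left side of (5) is positive definite, so $T=\{j:q_j(J)\ge1/\kappa\}$ satisfies (4). Multiplying (5) by $Z_J$ and taking traces gives
$$m\ge\kappa\sum_{j\in J}q_j(J)-\sum_{j\in F}\min\{1/\kappa,\ q_j(J)\}.\tag{6}$$

Next we bound the effect of adding one index. Fix $j$, and write $Z=Z_{J\setminus\{j\}}$, $Z'=Z_{J\cup\{j\}}$, $q_j^-=a_j^\top Za_j$ and $q_j^+=a_j^\top Z'a_j$. The convex function $\Phi_{J\setminus\{j\}}+\log\det$ has subgradient $Z^{-1}$ at $Z$ and subgradient $Z'^{-1}-\kappa a_ja_j^\top$ at $Z'$. By monotonicity of subgradients,
$$\kappa(q_j^--q_j^+)\ge\operatorname{tr}\big[(Z'^{-1}-Z^{-1})(Z-Z')\big]=\sum_{l=1}^m(\mu_l+\mu_l^{-1}-2),$$
where the $\mu_l>0$ are the eigenvalues of $Z'^{-1}Z$. Every summand is nonnegative, so $q_j^+\le q_j^-$.

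If $q_j^+<q_j^-$, then $\max_l\mu_l\ge q_j^-/q_j^+>1$, and the sum is at least $(q_j^--q_j^+)^2/(q_j^-q_j^+)$. In all cases, then, $q_j^--q_j^+\le\kappa q_j^-q_j^+$. Hence
$$q_j^-\ \ge\ q_j^+\ \ge\ \frac{q_j^-}{1+\kappa q_j^-}\ \ge\ \frac12\min\{1/\kappa,\ q_j^-\}.$$

Both $q_j^\pm$ are independent of the event $\{j\in J\}$, and $q_j(J)\le q_j^-$. Taking expectations in (6) and using $\kappa p=4$, we obtain
$$m\ge\Big(\frac{\kappa p}2-1\Big)\sum_{j\in F}\mathbb E\min\{1/\kappa,\ q_j^-\}\ge\frac{\mathbb E|T|}{\kappa}.\qquad\square$$

Let $\mathcal C$ be the event that, for every $\Delta\in\mathbb R^d$, some retained $i$ satisfies
$$J_i\cap S=\varnothing\qquad\text{and}\qquad\|\Delta_{J_i}\|_2^2\le8p\|\Delta\|_2^2.\tag{7}$$
Uniformity in $\Delta$ lets us reuse the same screens in every round.

**Lemma 2.** $\Pr[\mathcal C]\ge1-e^{-t}$.

*Proof.* Put $\pi=(1-p)^{|S|}$ and apply Lemma 1 with $F=S^c$. Call $i$ good if $J_i\cap S=\varnothing$ and $\tau(J_i)\le8m/p$. A good index is retained, because the indicator of $F\setminus T$ is feasible in (1). Conditional on avoiding $S$, the set $J_i$ has the distribution in Lemma 1. By Markov's inequality, $i$ is therefore good with probability at least $\pi/2$.

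By Chernoff's bounds, there are at least $N\pi/4$ good indices, except with probability $e^{-N\pi/16}$. For each $j$, at most $2Np\pi$ of the sets avoid $S$ and contain $j$, except with probability $e^{-Np\pi/3}$. Our choice of $N$ makes these $d+1$ probabilities sum to at most $e^{-t}$.

Outside these events, each $j$ belongs to at most a fraction $8p$ of the good sets. Averaging $\|\Delta_{J_i}\|_2^2$ over good $i$ proves (7). $\square$

We now identify the vector that Step 3 estimates. Let $v^*$ be the orthogonal projection of $\beta^*_{proxy}$ on $V$, and put
$$\theta^*=v^*+\delta^*,\qquad\nu=QX_{proxy}^\top\varepsilon_{proxy}/\sigma_{proxy}^2.$$
Then $\hat\beta_{proxy}=\beta^*_{proxy}-v^*+\nu$, so
$$\tilde Y=X\theta^*+\varepsilon-X\nu,\qquad\hat\beta_{screen}-\beta^*=\theta_R-\theta^*+\nu.\tag{8}$$
The next lemma shows that a suitable screen misses little of the bias, however large the bias is.

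**Lemma 3.** *Let $\Delta=\theta_r-\theta^*$, and let a retained $i$ satisfy (7). Let $I$ be the set chosen in Step 3(a). Then $h=\delta^*_{(T_i\cup I)^c}$ satisfies $\|h\|_1^2\le162\,s\|\Delta\|_2^2$.*

*Proof.* Drop the subscript $i$. Since $\delta_J^*=0$, the vector $(\hat v-v^*)_J$ is the orthogonal projection of $\Delta_J$ on $\{v_J:v\in V\}$. By (2) and (7),
$$\|(\hat v-v^*)_{T^c}\|_2^2\le\frac8p\|\Delta_J\|_2^2\le64\|\Delta\|_2^2.$$
Thus $z=(\theta_r-\hat v)_{T^c}$ equals $\delta^*_{T^c}+f$, where $\|f\|_2\le9\|\Delta\|_2$.

Let $M=(S\setminus T)\setminus I$ and $M'=I\setminus(S\setminus T)$. These sets are disjoint, and $|M'|\ge|M|$. By the choice of $I$, we have $\|z_M\|_2\le\|z_{M'}\|_2=\|f_{M'}\|_2$. Therefore
$$\|h\|_2\le\|z_M\|_2+\|f_M\|_2\le\sqrt2\|f\|_2.$$
Finally, $h$ has at most $s$ nonzero entries. $\square$

**Lemma 4.** *In the setting of Lemma 3, the candidate $\theta$ from Step 3(b) satisfies $\mathcal L(\theta)\le\mathcal L(\theta^*)+8\|h\|_1^2/L$.*

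*Proof.* After $l$ additions, let $y_l$ be the residual and put $g_l=\|y_l\|_n^2-\mathcal L(\theta^*)$. The current subspace contains $\theta^*-h$, and $y_l$ is orthogonal to its image under $X$. Hence
$$\|y_l\|_n^2=\langle y_l,\tilde Y-X\theta^*\rangle_n+\langle y_l,Xh\rangle_n\le\tfrac12\|y_l\|_n^2+\tfrac12\mathcal L(\theta^*)+\|h\|_1\max_j|\langle y_l,X_j\rangle_n|.$$
That is, $g_l\le2\|h\|_1\max_j|\langle y_l,X_j\rangle_n|$.

There is nothing to prove if $g_L\le0$. Otherwise all the $g_l$ are positive, and $h\ne0$. Adding column $j$ lowers the loss by at least $\langle y_l,X_j\rangle_n^2/2$, so $g_{l+1}\le g_l-g_l^2/(8\|h\|_1^2)$. This implies $1/g_{l+1}\ge1/g_l+1/(8\|h\|_1^2)$. Sum over $l$. $\square$

Let $\mathcal W$ be the family of subspaces $V+\mathbb R^{T_i\cup I}$ with $i$ retained and $|I|=\min\{d,L+2s\}$. With $\Pi_{XW}$ denoting orthogonal projection on $XW$, define
$$\gamma=\max_{W\in\mathcal W}\|\Pi_{XW}\varepsilon\|_n+\|X\nu\|_n.$$

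**Lemma 5.** *Suppose that $\mathcal C$ holds, that $\|X_j\|_n^2\le2$ for all $j$, and that $\|Xu\|_n\ge\phi\|u\|_2$ on every $W\in\mathcal W$. Then*
$$\|\theta_R-\theta^*\|_2\le(5\gamma+\sigma/\sqrt n)/\phi.$$

*Proof.* Write $\Delta_r=\theta_r-\theta^*$. Each $\Delta_r$ lies in a member of $\mathcal W$. Put $x=\|X\Delta_{r+1}\|_n$. By (8), Lemmas 3 and 4, and the choice of the candidate with the smallest loss,
$$x^2-2\gamma x\le\mathcal L(\theta_{r+1})-\mathcal L(\theta^*)\le\frac{1296\,s}L\|\Delta_r\|_2^2\le\frac{\phi^2}4\|\Delta_r\|_2^2.$$
Thus $x\le2\gamma+\phi\|\Delta_r\|_2/2$, and so $\|\Delta_{r+1}\|_2\le2\gamma/\phi+\|\Delta_r\|_2/2$. Iterating gives
$$\|\Delta_R\|_2\le4\gamma/\phi+2^{-R}\|\theta^*\|_2.$$
By (8), we also have $\|X\theta^*\|_n^2\le(\|\tilde Y\|_n+\gamma)\|X\theta^*\|_n$. Hence $\phi\|\theta^*\|_2\le\|\tilde Y\|_n+\gamma$. The claim follows from $2^{-R}\|\tilde Y\|_n\le\sigma/\sqrt n$. $\square$

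*Proof of Theorem 4.* We have $|\mathcal W|\le N(ed/s)^{L+2s}$ and $\log N\le C(s\log(ed/s)+t)$. Together with (2), this gives
$$\log|\mathcal W|\le CD,\qquad\dim W\le CD\quad\text{for all }W\in\mathcal W.\tag{9}$$
No logarithm multiplies $m/p$ here, because $T_i$ ranges over at most $N$ sets.

The family $\mathcal W$ is independent of the noise. By Lemma 6 in Appendix C and a union bound, with probability at least $1-e^{-t}$,
$$\gamma\le C\sigma\sqrt{D/n}+\|X\nu\|_n.\tag{10}$$
Since $QAQ=Q$, Lemma 6 also gives each of the following with probability at least $1-e^{-t}$:
$$\|\nu\|_2^2\le2\rho_m+\frac{3t}{\alpha_{m+1}}\le5t\rho_m,\qquad\|X\nu\|_n^2\le\frac{5t\operatorname{tr}(XQX^\top)}n.\tag{11}$$

By (2), Assumption 1 supplies the eigenvalue condition of Lemma 5. So on $\mathcal C$ and the events (10) and (11), we have $\|\theta_R-\theta^*\|_2\le\mathcal E$. The $\ell_2$ bound follows from (8).

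An optimal solution of (1) has $w_j=1$ whenever $a_j=0$. Thus $\theta_R-\theta^*$ has at most $d_V+L+2s$ nonzero entries. Applying Cauchy–Schwarz to this vector and to $\nu$ gives the $\ell_1$ bound. $\square$

### 4.5. Remarks

*Running time:* With the choice of $p$ in Corollary 1,
$$N\le Cs(t+\log d)\exp\Big(\min\Big\{s,\ \frac{2m}{\log(ed/s)}\Big\}\Big).$$
Exhaustive search would instead examine $\binom ds$ supports. The number $N$ is polynomial in $d$ if $s=O(\log d)$ or $m=O(\log d\cdot\log(ed/s))$.

*Evidence that polynomial time is not always possible:* Mao and Wein (2021) study the problem of distinguishing a $d\times(m+1)$ standard Gaussian matrix from a randomly rotated basis of a subspace containing a planted $s$-sparse vector. They show that low-degree polynomials fail when $sm\gg d^{3/2}$, for instance when $s=m=\lfloor d^{0.9}\rfloor$.

An estimator attaining (3) solves this problem. Let $V$ be the span of the first $m$ columns and $\beta^*$ the last column. Take $X_{proxy}$ to be the projection on $V^\perp$, with $Y_{proxy}=0$ and $\sigma_{proxy}^2=1/d$. Simulate $\lfloor d/2\rfloor$ Gaussian gold observations with $\sigma=1$. In the planted case this is an admissible instance, and (3) gives squared error $O(1)$. In the null case, the component of $\beta^*$ in $\ker X$ is independent of the input, so the squared error is $\Omega(d)$ with high probability. We claim no unconditional hardness.

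*Tuning:* The estimator uses $s$, the two noise levels, and $\phi$ or $K$. We have not optimized the numerical constants.

## 5. Discussion and Conclusions

A proxy does not need to identify its own regression parameter to be useful. For subgaussian gold features, its value is summarized by $d_{\rm eff}$. The gold sample pays once for the directions the proxy misses and once for the sparse bias, however closely the two resemble each other. Among proxy sources with equally sparse bias, $d_{\rm eff}$ is therefore a better guide than sample size or the smallest eigenvalue.

Our optimality statement concerns $\ell_2$ and prediction error. We do not know the minimax $\ell_1$ error for every proxy design, since it also depends on the eigenvectors of $A$. For fixed designs satisfying only Bastani's assumptions, the guarantee we offer is Theorem 1. The best tradeoff between time and accuracy, and extensions to generalized linear models, remain open.

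## Appendix A. Baseline Estimators

### A.1. Proof of Theorem 1

Let $\nu=\hat b-\beta^*_{proxy}$ and $u=\hat\beta-\beta^*$. A union bound gives $2\|X^\top\varepsilon\|_\infty/n\le\lambda/4$ with probability at least $1-e^{-t}$. On this event, compare the objective at $\hat\beta$ and at $\beta^*$, using $\beta^*-\hat b=\delta^*-\nu$. We obtain
$$\|Xu\|_n^2+\frac\lambda4\|u\|_1\le\frac\lambda2\big(3\|u_S\|_1-\|u_{S^c}\|_1\big)+2\lambda\|\nu\|_1.$$
Either the first term on the right is negative, or compatibility applies. In both cases that term is at most
$$\frac{3\lambda\sqrt s}{2\phi_0}\|Xu\|_n\le\|Xu\|_n^2+\frac{9\lambda^2s}{16\phi_0^2}.$$
Hence $\|u\|_1\le9\lambda s/(4\phi_0^2)+8\sqrt d\|\nu\|_2$. Lemma 6 gives $\|\nu\|_2^2\le(2d+3t)\sigma_{proxy}^2/(\psi n_{proxy})$ with probability at least $1-e^{-t}$. $\square$

### A.2. Proof of Theorem 2

*A property of $X$.* We use Wendel's (1962) counting argument. The $d$ hyperplanes $X_j^\perp$ cut $\mathbb R^n$ into at most $2\sum_{i<n}\binom{d-1}i\le2(20e)^{d/20}$ cells. By symmetry, each of the $2^d$ strict sign patterns is equally likely to occur in the row space of $X$. At most $(10e)^{d/10}$ patterns have $d/10$ or fewer minus signs, and
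$$2(20e)^{d/20}(10e)^{d/10}2^{-d}\le2e^{-d/7}.$$
Zero entries can be removed by a small perturbation within the row space. So with probability at least $1-2e^{-d/7}$, no vector in the row space has $9d/10$ or more positive entries. We work on this event.

*The proxy design.* Take orthogonal vectors $z_0,z_3,\dots,z_d$ of squared norm $n_{proxy}$. For $j\ge3$, column $j$ is $z_j$. Columns 1 and 2 are
$$c_0z_0\pm\frac1{2d}\sum_{j\ge3}z_j,\qquad c_0^2=1-\frac{d-2}{4d^2}.$$
The kernel is spanned by $v=(1,-1,-1/d,\dots,-1/d)$. The nonzero eigenvalues of the sample covariance are $2c_0^2$, $1$ and $1+(d-2)/(2d^2)$.

Suppose, for contradiction, that $\Delta=\hat\beta-\beta^*$ has norm at most $B/(20\sqrt d)$. Then $G=\{j\ge3:|\Delta_j|\le B/(2d)\}$ omits at most $d/100+2\le d/10$ indices. For each estimator, optimality in $\beta$ places a subgradient $g$ of the $\ell_1$ penalty in the row space of $X$. It suffices to show that $g_j>0$ on $G$.

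*Two-step estimator.* Take $\beta^*=\beta^*_{proxy}=-Bv$. Then $Y_{proxy}=0$, so $\hat b=0$. On $G$ we have $\hat\beta_j>0$, and therefore $g_j=1$.

*Combined estimator.* Take $\beta^*_{proxy}=0$ and $\beta^*=(B,-B,0,\dots,0)$. Let $(\hat\beta,\hat b)$ be a minimizer, and put $h=\hat\beta-\hat b$ and $\tau=(\hat b_1-\hat b_2)/2$. Optimality in $b$ shows that the same $g\in\partial\|h\|_1$ satisfies, with $\kappa=2\omega n_{proxy}/\lambda$,
$$g_j=\kappa(\hat b_j+\tau/d)\ \ (j\ge3),\qquad g_1+g_2=2\kappa c_0^2(\hat b_1+\hat b_2),\qquad g_1-g_2=\frac1d\sum_{j\ge3}g_j.$$
In particular, $|g_1-g_2|<1$. If $h_1$ or $h_2$ is nonzero, then $g_1$ and $g_2$ have the same strict sign. The numbers $h_1$, $h_2$ and $\hat b_1+\hat b_2$ then have this sign or vanish. In all cases,
$$|h_1|+|h_2|\le|\hat\beta_1+\hat\beta_2|=|\Delta_1+\Delta_2|.$$
It follows that $\tau\ge B-(|\Delta_1-\Delta_2|+|\Delta_1+\Delta_2|)/2>B/2$. So $\hat\beta_j+\tau/d>0$ on $G$. If $g_j\le0$ for some $j\in G$, then $h_j\le0$, and $g_j=\kappa(\hat\beta_j-h_j+\tau/d)>0$. This is a contradiction. $\square$

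### A.3. Proof of Theorem 3

It suffices to prove the bound for each of the four terms separately.

*The terms $d_{\rm eff}$ and $\rho_n$.* Take $\delta^*=0$ and the prior $\beta^*\sim\mathcal N(0,B^2I)$, with $B^2\ge\sigma^2/n$. The posterior is Gaussian with covariance
$$H=(A+X^\top X/\sigma^2+B^{-2}I)^{-1}.$$
For $z\sim\mathcal N(0,H)$ we have $\mathbb E\|z\|_2^4\le3(\operatorname{tr}H)^2$. By the Anderson and Paley–Zygmund inequalities, every estimator thus has squared error at least $\operatorname{tr}H/2$ with posterior probability at least $1/12$.

Give index $i$ the weight $(\alpha_i+5Kn/\sigma^2)^{-1}$. The total weight is at least $\sigma^2d_{\rm eff}/(6Kn)$. If $\|X\zeta_i\|_2^2\le4Kn$, then $\zeta_i^\top H\zeta_i\ge1/(\zeta_i^\top H^{-1}\zeta_i)$ is at least the weight of $i$. Each index violates this condition with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ the violating indices carry at most half the weight. The squared error is therefore at least $\sigma^2d_{\rm eff}/(24Kn)$ with probability at least $1/24>e^{-4}$ under the prior, and hence for some parameter.

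Since $X^\top X$ has rank at most $n$, interlacing also gives $\operatorname{tr}H\ge\sum_{i>n}(\alpha_i+B^{-2})^{-1}$. Taking $B$ large yields the term $\rho_n$.

*The term $t$.* From now on take $\beta^*_{proxy}=0$. The Kullback–Leibler divergence between the data laws for $\delta$ and $\delta'$ is $n(\delta-\delta')^\top\Sigma(\delta-\delta')/(2\sigma^2)$. For $\delta=0$ and $\delta'=(\sigma\sqrt{t/n},0,\dots,0)$ it equals $t/2$. By the Bretagnolle–Huber inequality, under one of the two the squared error is at least $\sigma^2t/(4n)$ with probability at least $e^{-t/2}/4>e^{-t}$.

*The sparse term.* We may assume that $s\log(ed/s)$ exceeds a large absolute constant, since otherwise the previous term covers it. Apply Lemma 8 with $k=\min\{s,\lfloor d/8\rfloor\}$. It gives $M\ge16$ vectors with $\log M\ge cs\log(ed/s)$. Multiply them by $a$, where $a^2=\sigma^2\log M/(4Knk)$. All pairwise divergences are then at most $(\log M)/4$, and all squared distances are at least $ka^2/2$. By Fano's inequality, under one of these vectors the squared error is at least $ka^2/8=\sigma^2\log M/(32Kn)$ with probability at least $1/2$. $\square$

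## Appendix B. Proof of Corollary 1

Our choice of $p$ gives $m/p\le2m+s\log(ed/s)$, so $D\le C_KD_m$. The design $X$ is independent of $(\mathcal W,\nu)$. Conditionally on this pair, apply Lemma 7 to each $W\in\mathcal W$, to the $d$ coordinate axes, and to the span of $\nu$. By (9), the condition $n\ge C_KD_m$ and a union bound, the following hold together with probability at least $1-e^{-t}$:
$$\|Xu\|_n^2\ge\frac{\|u\|_2^2}{2K}\ \text{ on every }W\in\mathcal W,\qquad\max_j\|X_j\|_n^2\le2,\qquad\|X\nu\|_n^2\le2K\|\nu\|_2^2.$$
Intersect this event with $\mathcal C$, with (10), and with the first bound in (11). The total failure probability is at most $4e^{-t}$. Lemma 5 gives
$$\|\theta_R-\theta^*\|_2\le C_K\big(\sigma\sqrt{D_m/n}+\|\nu\|_2\big).$$
Both error bounds now follow from (8), as in the proof of Theorem 4. For (3), use $1/\alpha_{m^*+1}\le\sigma^2/n$ and $\sigma^2m^*/n+\rho_{m^*}=\sigma^2d_{\rm eff}/n$. $\square$

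## Appendix C. Useful Lemmas

**Lemma 6** (from Hsu et al. 2012, Theorem 2.1). *Let $z$ have independent $\sigma$-subgaussian entries. Let $M$ be a fixed matrix, and put $\Gamma=\sigma^2MM^\top$. For all $t>0$,*
$$\Pr\big[\|Mz\|_2^2>2\operatorname{tr}\Gamma+3t\|\Gamma\|_{op}\big]\le e^{-t}.$$

**Lemma 7** (Vershynin 2018, Theorem 4.6.1, after whitening). *Under Assumption 2, let $W$ be a fixed subspace, let $t\ge1$, and suppose $n\ge C_K(\dim W+t)$. With probability at least $1-e^{-t}$,*
$$\tfrac12u^\top\Sigma u\le\|Xu\|_n^2\le2u^\top\Sigma u\qquad\text{for all }u\in W.$$

**Lemma 8** (sparse Varshamov–Gilbert bound; Rigollet and Hütter 2023, Chapter 4). *For $1\le k\le d/8$, there are $M$ vectors in $\{0,1\}^d$, each with $k$ ones, whose pairwise Hamming distances are at least $k/2$, with $\log M\ge\frac k8\log\big(1+\frac d{2k}\big)$.*
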